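# ON THE ATTAINMENT OF NONCONVEXIFIED OPTIMALITY CONDITIONS IN LIPSCHITZ PROBLEMS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider problems whose cost, inequality constraints and equality constraints are Lipschitz continuous. We introduce an optimality condition of order $k$: on every subspace of dimension at most $k$, the nearby Jacobians must include, up to small errors, those of a problem which has a solution. Order one implies a smeared form of Clarke's multiplier rule, and order two is strictly stronger. No test which uses the same restricted Jacobians and tolerates such errors can be sharper. For each fixed $k$, a randomized algorithm started at a feasible point reaches a nearly feasible point satisfying the condition, provided the cost is bounded below. The number of evaluations is polynomial and does not depend on the dimension. The same search makes an exact penalty method converge with nondifferentiable equality constraints, given a constraint qualification and bounded iterates.

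## Introduction

Polak, Mayne and Wardi [P1] carried descent methods over to Lipschitz problems by using the convex hull of the gradients in a small ball, a device due to Goldstein [G1]. Nondifferentiable equality constraints defeated this approach. They showed that convexification can make an arbitrary feasible point stationary for an exact penalty function, and so they required the equality constraints to be continuously differentiable. They also needed a sharper optimality condition than Clarke's [C1]. Their work raises two questions. How much can a bundle of gradients say about optimality when it is not convexified, and can an algorithm attain that much? Can exact penalty methods be saved?

Much is now known about convexified conditions. A convex combination of gradients of norm at most $\varepsilon$, taken from a ball of radius $\delta$, can be found with $O(\delta^{-1}\varepsilon^{-3})$ evaluations in any dimension [Z1, D1]. This is optimal for zero-respecting methods [K3]. Constrained versions are studied in [G3, B3, D4], and asymptotic results for nonsmooth equality constraints in [X1]. Conditions based on limiting subgradients [M1] are sharper, but even approaching a point with a small subgradient takes exponentially many evaluations in the dimension [K1].

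Our starting point is that a bundle of gradients has $0$ in its convex hull exactly when it could belong to a function with a minimum. For constrained problems we use the second property as the definition, and it is then stronger than the first. We prove the following for globally Lipschitz data with cost bounded below.

1. The resulting condition of order $k$ is necessary for optimality. It is the sharpest error-tolerant condition on the Jacobians restricted to subspaces of dimension at most $k$ (Theorem 1.1, Proposition 1.1).
2. For fixed $k$ and a feasible start, it can be attained at a nearly feasible point with polynomially many evaluations, independently of the dimension. This is our main result (Theorem 4.1). We know of no published dimension-free algorithm for a multiplier rule stronger than Clarke's on general Lipschitz problems.
3. With function values alone, at a cost nearly linear in the dimension, one can rule out uniform descent of a function along every $k$-dimensional subspace. The exponent $k+2$ of $1/\varepsilon$ is within $3$ of the best possible, and some dependence on the dimension is unavoidable (Theorems 2.2, 2.3). This yields an exact penalty method without the differentiability assumption of [P1], under a constraint qualification and for bounded iterates (Theorem 3.2).

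The line search of [P1] is replaced by a random walk, the proximal sampler of [L1]. Its implementation by rejection follows the idea of [G2], and its entropy estimate is of the kind used in [B1, C3]. The use of isoperimetry to bound the time until a Langevin walk reaches a good set is due to [Z2]. The new estimate is Lemma 2.1, proved by a path argument in the spirit of [D3]. Restriction to finite-dimensional subspaces goes back to Ioffe [I1], and moving targets for the cost are used in [C2]. Our constants are large, and we make no claim of practical efficiency.

## 1. Preliminary Results

Vector norms are Euclidean and $\|\cdot\|$ is the operator norm. We write $B(x,\delta)$ for a closed ball and $B^j$ for the closed unit ball of $\mathbb R^j$. The letter $C$ denotes absolute constants, and $\tilde O$ hides fixed powers of logarithms of the displayed parameters and of the failure probability. Arithmetic and Gaussian sampling are exact. The problem is

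$$\min\{f(x)\mid g^i(x)\le0,\ i\le m;\ \ h^j(x)=0,\ j\le\ell\}.\tag{1.1}$$

Put $p=1+m+\ell$ and $F=(f,g,h):\mathbb R^n\to\mathbb R^p$, with components numbered from $0$.

**Assumption 1.1:** $F$ is $1$-Lipschitz. (Any Lipschitz $F$ can be scaled to satisfy this.)

**Definition 1.1:** For a Lipschitz function $\varphi$ with generalized gradient $\partial\varphi$, let $\partial_\delta\varphi(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial\varphi(y)$. The *bundle* of $F$ is

$$J_\delta(x)=\{DF(y)\mid y\in B(x,\delta),\ F\text{ is differentiable at }y\}.$$

A *multiplier at* $x$ is a unit vector $u\in\mathbb R^p$ with $u^0,\dots,u^m\ge0$ and $u^i=0$ whenever $g^i(x)<0$.

**Definition 1.2:** Let $\varepsilon,\eta\in(0,1]$, and let $K$ be a set of $p\times j$ matrices. An *$(\varepsilon,\eta)$-model* for $(u,K)$ is a $1$-Lipschitz map $G:B^j\to\mathbb R^p$ such that

(i) $\langle u,G(z)-G(0)\rangle\ge-\varepsilon$ for all $z\in B^j$;

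(ii) $\operatorname{dist}(DG(z),K)\le\varepsilon$ outside a set of measure at most $\eta\operatorname{vol}B^j$.

We call $(x,u)$ *$(\delta,\varepsilon,\eta)$-critical of order $k$* if $u$ is a multiplier at $x$ and $(u,J_\delta(x)E)$ has an $(\varepsilon,\eta)$-model for every linear isometry $E:\mathbb R^j\to\mathbb R^n$ with $1\le j\le k$.

When $p=1$ and $\operatorname{dist}(0,\operatorname{co}K)\le\varepsilon$, the function $G(z)=\sup_{A\in K}Az$ is a model. Together with Proposition 1.2(a) below, this shows that without constraints we recover Goldstein's condition.

We shall use the residual

$$r_t(x)=\big((f(x)-t)_+,\ g(x)_+,\ h(x)\big).$$

It is the difference between $F(x)-te_0$ and its projection on the cone $(-\infty,0]^{1+m}\times\{0\}^\ell$. Hence

$$|r_t(z)|\le|r_t(x)+F(z)-F(x)|.\tag{1.2}$$

**Theorem 1.1:** If $\hat x$ is a local solution of (1.1), there is a $u$ such that $(\hat x,u)$ is $(\delta,\varepsilon,\eta)$-critical of order $k$ for all $\delta>0$, all $\varepsilon,\eta\in(0,1]$ and all $k$.

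*Proof:* Fix a closed ball about $\hat x$ on which $\hat x$ is optimal. For small $\lambda>0$ put $t=f(\hat x)-\lambda^2$. Then $r_t\ne0$ on the ball and $|r_t(\hat x)|=\lambda^2$. Let $y_\lambda$ minimize $|r_t|+\lambda|\cdot-\hat x|$ on the ball, so that $|y_\lambda-\hat x|\le\lambda$. Put $u_\lambda=r_t(y_\lambda)/|r_t(y_\lambda)|$. By (1.2),

$$\langle u_\lambda,F(z)-F(y_\lambda)\rangle\ge-2\lambda|z-y_\lambda|\quad\text{for }z\text{ near }y_\lambda.$$

Let $u$ be an accumulation point of $u_\lambda$ as $\lambda\to0$. It is a multiplier at $\hat x$.

Given $\delta,\varepsilon,E$, choose $\lambda<\delta$ with $2\lambda+|u-u_\lambda|\le\varepsilon/2$. For small $r$ we have $B(y_\lambda,2r)\subset B(\hat x,\delta)$, and $\langle u,F-F(y_\lambda)\rangle\ge-\varepsilon r/2$ on $B(y_\lambda,r)$. By the theorems of Rademacher and Fubini, there is a $y\in B(y_\lambda,\varepsilon r/4)$ such that $F$ is differentiable at $y+rEz$ for almost every $z$. Then $G(z)=F(y+rEz)/r$ is a model. □

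The next result gives the sense in which the condition cannot be improved. A test which sees only $K$, and is insensitive to the stated errors, cannot exclude the presence of a solution.

**Proposition 1.1:** Let $u$ be a multiplier and suppose that $(u,K)$ has an $(\varepsilon,\eta)$-model. Then there is a problem of the form (1.1) on $B^j$, with $(1+3\varepsilon)$-Lipschitz data $\tilde F$, such that

(a) $\operatorname{dist}(D\tilde F,K)\le4\varepsilon$ outside a set of measure at most $\eta\operatorname{vol}B^j$;

(b) the problem has a unique solution, which is interior to $B^j$. This remains true if the constraints with $u^i=0$ are dropped.

*Proof:* By (i), $\langle u,G(z)\rangle+2\varepsilon|z|$ has an interior minimizer $z^*$. Let $\tilde F(z)$ be $G(z)+(2\varepsilon|z|+\varepsilon|z-z^*|)u$ minus its value at $z^*$. Then (a) holds, $\tilde F(z^*)=0$, and $\langle u,\tilde F(z)\rangle>0$ for $z\ne z^*$. At a feasible $z\ne z^*$ we get $u^0\tilde f(z)\ge\langle u,\tilde F(z)\rangle>0$. □

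Explicit conditions follow by applying identities to the model. We use one which is standard in the theory of differential inclusions and of mappings of bounded distortion.

**Fact 1.1** [M2, R1]: If $H:B^j\to\mathbb R^j$ is Lipschitz and one component vanishes on the boundary, then $\int\det DH=0$.

**Proposition 1.2:** Let $(x,u)$ be $(\delta,\varepsilon,\eta)$-critical of order $k$.

(a) $\operatorname{dist}(0,\partial_\delta\langle u,F\rangle(x))\le2\varepsilon+4\eta$.

(b) Let $j\le k$ and $\eta\le(\varepsilon/3)^{j+1}$. Fix an isometry $E:\mathbb R^j\to\mathbb R^n$ and $j-1$ row indices. For $A\in J_\delta(x)$, let $M(A)$ be the determinant formed from $u^TAE$ and those rows of $AE$. Then $\inf M\le(j+4)\varepsilon$ and $\sup M\ge-(j+4)\varepsilon$.

*Proof:* (a) Let $\theta\in(0,1]$ be the distance. There is a unit vector $e$ with $u^TAe\le-\theta$ for all $A\in J_\delta(x)$. A model for $E=e$ gives
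$$-\varepsilon\le\int_0^1\langle u,G'\rangle\le-\theta+\varepsilon+4\eta.$$

(b) Take a model $G$ and put $\zeta(z)=\langle u,G(z)-G(0)\rangle+2\varepsilon|z|$. The set $\Omega=\{\zeta<\varepsilon\}$ misses the boundary and contains the open ball of radius $\varepsilon/3$. Apply Fact 1.1 to $\min\{\zeta-\varepsilon,0\}$ and the chosen components of $G$. It shows that the Jacobian determinant of $\zeta$ and these components has mean zero on $\Omega$.

This determinant has modulus at most $3$. Where (ii) holds, replacing its rows one at a time shows that it is at least $\inf M-(j+2)\varepsilon$. Condition (ii) fails on a fraction at most $\eta(3/\varepsilon)^j\le\varepsilon/3$ of $\Omega$. Since $|M|\le1$, we obtain $\inf M-(j+2)\varepsilon\le4\varepsilon/3$. The other inequality is symmetric. □

**Example 1.1:** On $\mathbb R^2$ let $h=x^2-|x^1|$ and $f=x^1+|h|$, where superscripts are coordinates. On the feasible curve $f=x^1$, so there is no local solution. However, $(0,1)$ and $(0,-1)$ both lie in $\partial f(0)$, so Clarke's rule holds at $0$. As in the example of [P1], $f$ is an exact penalty function with a spurious stationary point.

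The map $F=(f,h)/3$ is $1$-Lipschitz, and $\det DF=1/9$ wherever it is defined. The two determinants in Proposition 1.2(b) are therefore the constants $u^0/9$ and $-u^1/9$. Hence no pair $(x,u)$ is critical of order $2$ when $\varepsilon\le1/100$ and $\eta\le(\varepsilon/3)^3$.

We also need a condition on a function itself, in place of a model.

**Definition 1.3:** The *slope* [D2] of $\varphi$ at $y$ along a subspace $V$, written $|\nabla_V\varphi|(y)$, is the infimum of those $\lambda\ge0$ for which $y$ is a local minimizer of $\varphi+\lambda|\cdot-y|$ on $y+V$. Put

$$\theta_k(\varphi;x,\delta)=\sup_{\dim V\le k}\ \inf_{|y-x|<\delta}|\nabla_V\varphi|(y).$$

Separation gives $\theta_1\ge\operatorname{dist}(0,\partial_\delta\varphi(x))$. At the other extreme, $\theta_n<\varepsilon$ implies that some point within $\delta$ of $x$ has a generalized gradient shorter than $\varepsilon$.

**Fact 1.2** [B2]: Let $\xi$ be a standard Gaussian vector and let $\chi$ be $\lambda$-Lipschitz with $\mathbb E\chi(\xi)=0$. Then $\mathbb Ee^{t\chi(\xi)}\le e^{t^2\lambda^2/2}$ for all real $t$.

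## 2. Unconstrained Optimization

Let $\varphi:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$. Given $1\le k\le d$ and $\sigma,\eta\in(0,1]$, define

$$a=\frac\sigma{32},\qquad\Lambda=\Big(\frac{10^5}\sigma\Big)^k,\qquad\tau=\frac a{8d\log(10^7/\sigma)},\qquad\rho=k\tau,$$

$$\alpha=\Big(\frac{10}\sigma+\frac{2^{k+4}}\eta\Big)k^2,\quad N_0=\frac{120\Lambda\alpha a}\tau,\quad\beta^2=100\log N_0,\quad s=\frac\tau{2\beta},\quad N=\lceil\beta^2N_0\rceil.$$

Note that $\rho\le a/4$. We look for a point of the descent set

$$\Gamma=\{z\mid|z|\le1/2,\ \varphi(z)<-a\},$$

using the $2$-Lipschitz potential

$$U(z)=\max\{\varphi(z),-2a\}+\tfrac\sigma2|z|.$$

Let $w=e^{-U/\tau}$, and let $\pi$ be the probability measure with density proportional to $w$.

**Algorithm 2.1 (Search).**

*Parameters:* $k,\sigma,\eta$. *Data:* $\varphi$.

*Step 0:* Draw $z$ uniformly from $B(0,d\tau)$ and $\nu$ uniformly from $\{1,\dots,N\}$.

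*Step 1:* Draw independent standard Gaussian vectors $\xi',\xi_0$. Set $y=z+s\xi'$.

*Step 2:* Draw a standard Gaussian $\xi$. Let $b$ be $[U(y+s\xi_0)-U(y+s\xi)]/\tau$, clipped to $[-1,1]$. With probability $e^{b-1}$ set $z=y+s\xi$. Otherwise repeat Step 2.

*Step 3:* If $z$ has been updated $\nu$ times, return $Z=z$. Otherwise go to Step 1.

The output has a density. Each trial in Step 2 succeeds with probability at least $e^{-2}$, so the expected number of evaluations is at most

$$9N=\tilde O\big(d\,(C/\sigma)^k(\sigma^{-1}+\eta^{-1})\big).\tag{2.1}$$

The subspace and the set in the following assumption are unknown to the algorithm.

**Assumption 2.1:** There are a subspace $V$ with $1\le\dim V\le k$ and a Borel set $X\subset\mathbb R^d$ with the following property. Let $D=V\cap B(0,\rho)$. For every $y\in B(0,3/4)$, either $\min_{y+D}\varphi\le\varphi(y)-\sigma\rho$, or $X$ occupies a fraction at least $\eta$ of the disc $y+D$.

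**Lemma 2.1:** Let Assumption 2.1 hold and put $S=B(0,1/2)\setminus\Gamma$. Then every smooth $\zeta:\mathbb R^d\to\mathbb R$ satisfies

$$\int_S\zeta^2\,d\pi\le\Lambda\int\Psi\,d\pi,\qquad\Psi=\alpha\tau^2|\nabla\zeta|^2+\frac4\eta\zeta^2\,1_X+2e^{-a/(8\tau)}\zeta^2.\tag{2.2}$$

*Proof:* (i) *Descent chains.* Let $S'=\{y\mid|y|\le1/2+\rho,\ \varphi(y)\ge-a-\rho\}$ and fix $y\in S'$. Set $y_0=y$, and let $y_{i+1}$ minimize $U$ on $y_i+D$. Stop at the first index $M$ at which one of the following holds:

(A) $X$ occupies a fraction at least $\eta$ of $y_M+D$;

(B) $U(y_M)\le U(y)-a/4$.

We claim that

$$U(y_{i+1})\le U(y_i)-\sigma\rho/2\qquad(i<M).\tag{2.3}$$

Suppose this holds before the index $i<M$. Since (B) fails at $i$, we have $|y_i-y|\le i\rho<a/(2\sigma)=1/64$. Thus $y_i\in B(0,3/4)$, and

$$\max\{\varphi(y_i),-2a\}>\varphi(y)-\tfrac a4-\tfrac\sigma2|y_i-y|\ge-2a+\rho.$$

Since (A) fails at $i$, the function $\varphi$ falls by $\sigma\rho$ somewhere on $y_i+D$. By the last display, so does its truncation at $-2a$. The term $\sigma|z|/2$ rises by at most $\sigma\rho/2$. This proves (2.3), and hence $M$ is finite. With $\kappa=\sigma k/4$ we obtain

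$$w(y)\le e^{-2\kappa i}w(y_i)\qquad(i\le M).\tag{2.4}$$

If $i'\ge i+2$, then $U(y_{i'})<\min_{y_i+D}U$, and so $|y_{i'}-y_i|>\rho$. Comparing volumes, separately for even and odd indices, we find that no point lies in more than $2\cdot5^k$ of the discs $y_i+2D$.

(ii) *Local estimates.* Integrals over subsets of $V$ refer to Lebesgue measure on $V$. Define

$$P(z)=\frac1{|D|}\int_D\zeta^2(z+v)\,dv,\qquad T(z)=\frac1{|D|}\int_{2D}|\nabla\zeta|^2(z+v)\,dv,$$

and define $P_X$ like $P$, with $\zeta^21_X$ in place of $\zeta^2$. Integration along parallel segments gives

$$P(y_i)^{1/2}\le P(y_{i+1})^{1/2}+\rho\,T(y_i)^{1/2}.\tag{2.5}$$

If $v,v'$ are independent and uniform in $D$, any fixed convex combination of them has density at most $2^k/|D|$. Hence the mean of $|\zeta(z+v)-\zeta(z+v')|^2$ is at most $2^{k+2}\rho^2T(z)$. In case (A), take $z=y_M$ and average the inequality

$$\zeta^2(z+v)\le2\zeta^2(z+v')+2|\zeta(z+v)-\zeta(z+v')|^2$$

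over $v\in D$ and over those $v'\in D$ with $z+v'\in X$. This gives

$$P(y_M)\le\frac2\eta\big[P_X(y_M)+2^{k+2}\rho^2T(y_M)\big].\tag{2.6}$$

In case (B), taking the geometric mean of (B) and (2.4) gives

$$w(y)\le e^{-a/(8\tau)}e^{-\kappa M}w(y_M).\tag{2.7}$$

(iii) *Summation.* We have $\sum_{i\ge0}e^{-\kappa i}\le1+1/\kappa\le5/\sigma$. So (2.5), the Cauchy–Schwarz inequality and (2.4) yield

$$w(y)P(y)\le2w(y)P(y_M)+\frac{10\rho^2}\sigma\sum_{i<M}e^{-\kappa i}w(y_i)T(y_i).$$

Bound the first term by (2.4) and (2.6) in case (A), and by (2.7) in case (B). Since $w(y_i)\le e^{4k}w$ on $y_i+2D$, in both cases

$$w(y)P(y)\le\frac{e^{4k}}{|D|}\sum_{i\le M}e^{-\kappa i}\int_{2D}(w\Psi)(y_i+v)\,dv.$$

If $y+v\in y_i+2D$, then $i\ge|v|/\rho-2$. The bound on overlaps therefore gives

$$w(y)P(y)\le\frac{2\cdot5^ke^{9k/2}}{|D|}\int_Ve^{-\kappa|v|/\rho}(w\Psi)(y+v)\,dv.$$

The chain no longer appears, so we may integrate over $y\in S'$. The left side then is at least $e^{-2k}\int_S\zeta^2w$, because $S+D\subset S'$. On the right, with $j=\dim V$,

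$$\frac1{|D|}\int_Ve^{-\kappa|v|/\rho}\,dv=\frac{j!}{\kappa^j}\le\Big(\frac4\sigma\Big)^k.$$

Finally, $2(20e^{13/2}/\sigma)^k\le\Lambda$. □

**Theorem 2.1:** Under Assumption 2.1, the output of Algorithm 2.1 satisfies

$$\mathbb P(Z\in\Gamma)+\frac{4\Lambda}\eta\,\mathbb P(Z\in X)\ge\frac45.\tag{2.8}$$

*Proof:* (i) *The conceptual walk.* Suppose first that Step 2 draws $z$ exactly from the density proportional to $w(z)e^{-|z-y|^2/(2s^2)}$. Let $q_i$ be the density of $z$ with respect to $\pi$ after $i$ updates. Take $Z_*\sim\pi$ and $Y=Z_*+s\xi$, and put $Q_i(y)=\mathbb E[q_i(Z_*)\mid Y=y]$. Then

$$q_{i+1}(z)=\mathbb E\,Q_i(z+s\xi).$$

Thus $q_{i+1}$ is smooth and positive, and $\sup q_{i+1}\le\sup q_i$.

Since $U\le2d\tau$ on the initial ball, the Lebesgue density of every iterate is at most $e^{2d}w/\operatorname{vol}B(0,d\tau)$. We also have

$$w(z)\le e^{2a/\tau-\sigma|z|/(2\tau)},\qquad\int e^{-\sigma|z|/(4\tau)}dz\le(4/\sigma)^d\operatorname{vol}B(0,d\tau),\qquad(4e^2/\sigma)^d\le e^{a/\tau}.$$

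It follows that

$$q_0\le e^{3a/\tau},\qquad\int_{|z|>1/2}q_i\,d\pi\le e^{3a/\tau-\sigma/(8\tau)}=e^{-a/\tau}\le\frac1{20}.\tag{2.9}$$

For fixed $z$, the function $\xi\mapsto Q_i(z+s\xi)/q_{i+1}(z)$ is a probability density with respect to the Gaussian measure. Its mean is $s\nabla q_{i+1}(z)/q_{i+1}(z)$. The relative entropy of such a density is at least half the squared norm of its mean. Hence

$$\mathbb E\,(Q_i\log Q_i)(z+s\xi)\ge(q_{i+1}\log q_{i+1})(z)+2s^2|\nabla\sqrt{q_{i+1}}|^2(z).$$

By Jensen's inequality, the $\pi$-integral of the left side is at most $\int q_i\log q_i\,d\pi$. These entropies are nonnegative, so summation and (2.9) give

$$\frac1N\sum_{i=1}^N\int|\nabla\sqrt{q_i}|^2d\pi\le\frac{3a}{2\tau s^2N}\le\frac1{20\Lambda\alpha\tau^2}.$$

Apply Lemma 2.1 to each $\sqrt{q_i}$ and average. Since $2\Lambda e^{-a/(8\tau)}\le1/20$, we get

$$\mathbb P(Z\in S)\le\frac1{10}+\frac{4\Lambda}\eta\,\mathbb P(Z\in X).$$

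By (2.9), the left side of (2.8) is at least $17/20$ for the conceptual walk.

(ii) *The implemented walk.* Fix $y$, and let $\chi(\xi)$ be $U(y+s\xi)/\tau$ minus its mean. This function is $(1/\beta)$-Lipschitz. By Fact 1.2,

$$\mathbb P(|\chi|>1/2)\le p_0:=2e^{-\beta^2/8},\qquad\mathbb Ee^{-2\chi}\le2.$$

The exact law of $\xi$ has Gaussian density proportional to $e^{-\chi}$, and $\mathbb Ee^{-\chi}\ge1$. Step 2 uses $e^{-\tilde\chi}$ instead, where $\tilde\chi$ is $\chi$ clipped to $[\chi(\xi_0)-1,\chi(\xi_0)+1]$. If $|\chi(\xi_0)|\le1/2$, then $\tilde\chi=\chi$ on $\{|\chi|\le1/2\}$, and therefore

$$\mathbb E|e^{-\tilde\chi}-e^{-\chi}|\le e^{3/2}p_0+\sqrt{2p_0}\le6\sqrt{p_0}.$$

So one update has total variation error at most $p_0+6\sqrt{p_0}\le10e^{-\beta^2/16}$. The total error is at most

$$10Ne^{-\beta^2/16}\le1/N_0\le\eta/(100\Lambda).$$

It changes the left side of (2.8) by at most $1/20$. □

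For the rest of this section, $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and bounded below.

**Algorithm 2.2.**

*Parameters:* $k\le n$, $\delta>0$, $\varepsilon\in(0,L]$, $\gamma\in(0,1)$. *Data:* $x_1$.

*Step 0:* Set $i=1$.

*Step 1:* Run Algorithm 2.1 independently $\lceil\log(2i^2/\gamma)\rceil$ times, with $\sigma=\varepsilon/L$, $\eta=1$ and $\varphi(z)=[f(x_i+\delta z)-f(x_i)]/(L\delta)$.

*Step 2:* If some output $Z$ lies in $\Gamma$, set $x_{i+1}=x_i+\delta Z$, increase $i$ and go to Step 1. Otherwise return $x_i$.

**Theorem 2.2:** Let $\Delta=f(x_1)-\inf f$. With probability at least $1-\gamma$, Algorithm 2.2 returns a point $x$ with $\theta_k(f;x,\delta)\le\varepsilon$. The expected number of function values used is

$$\tilde O\Big(n\Big(1+\frac\Delta{\delta\varepsilon}\Big)\Big(\frac{CL}\varepsilon\Big)^{k+1}\Big).$$

*Proof:* Each move lowers $f$ by at least $\varepsilon\delta/32$, so the cost follows from (2.1).

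Suppose $\theta_k(f;x_i,\delta)>\varepsilon$. Then for some $V$ the slope of $\varphi$ along $V$ exceeds $\sigma$ throughout the open unit ball. For $|y|\le3/4$, a minimizer of $\varphi+\sigma|\cdot-y|$ on $y+D$ must then lie on the rim of the disc. Thus Assumption 2.1 holds with $X=\emptyset$. By Theorem 2.1, the algorithm stops at $x_i$ with conditional probability at most $\gamma/(2i^2)$. Sum over $i$. □

For $k=1$ this matches, up to logarithms, the bound of [K2] for Goldstein's condition from function values. The following lower bounds adapt the hidden cones and hidden minimizers of [K1].

**Theorem 2.3:** Consider a randomized algorithm which makes at most $T$ queries, each returning $f(z)$ and the shortest element of $\partial f(z)$. Suppose that for every $L$-Lipschitz $f$ on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$, it returns a point with $\theta_k(f;x,\delta)\le\varepsilon$ with probability at least $1/2$.

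(a) If $2\le k\le n$, $L=1$, $\delta\le\Delta$ and $\varepsilon\le1/16$, then $T+1\ge\frac12(8\varepsilon)^{1-k}$.

(b) If $k=2\le n$, $L=6$, $\Delta=2$, $\delta=1/200$ and $\varepsilon=1/40$, then $T+1\ge(\log n)/C$.

*Proof:* We count the output as one more query.

(a) We use functions of the first $k$ coordinates only, and so work in $\mathbb R^k$. For a uniformly random unit vector $e$, put

$$f_1(z)=2\varepsilon|z|,\quad f_2(z)=\tfrac12|z-\langle e,z\rangle e|-2\varepsilon\langle e,z\rangle,\quad f=\max\{-\Delta,\min(f_1,f_2)\}.$$

Where $f>-\Delta$ the slope is at least $2\varepsilon$: move along $e$ if $f_2\le f_1$, and towards $0$ otherwise. A correct output is therefore at distance less than $\delta$ from $\{f_2\le-\Delta\}$, and has $f_2<0$. So it is a nonzero point of the cone

$$H=\{z\mid|z-\langle e,z\rangle e|\le8\varepsilon|z|\}.$$

Outside $H$, and at $0$, the answers for $f$ are those for $f_1$. The sine of the angle between $e$ and a fixed line has density proportional to $r^{k-2}(1-r^2)^{-1/2}$. Hence a fixed nonzero point lies in $H$ with probability at most $(8\varepsilon)^{k-1}$. Apply a union bound to the run on $f_1$.

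(b) Let $I_0=[0,1]$. According to a fair coin, let $I_{i+1}$ be the closed second or fourth fifth of $I_i$. Let $t^*$ be the common point of these intervals. Define a continuous $q$ which equals $5^{-i}$ at the ends of $I_i$, is affine on each component of $I_i\setminus I_{i+1}$, and equals $1+\operatorname{dist}(\cdot,I_0)$ outside $I_0$. It decreases towards $t^*$ at rates between $1$ and $4$, and $q(t^*)=0$.

Write $z=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and take an independent, uniformly random unit vector $e\in\mathbb R^{n-1}$. Put

$$f_1=q(t)+\tfrac12|y|,\qquad c_\pm(y)=\tfrac12|y|+\max\{\mp\langle e,y\rangle,\ |y|-1\},$$

$$f_\pm=q(t)+|t-t^*|+c_\pm(y),\qquad f=\max\{-\tfrac18,\min(f_1,f_+,f_-)\}.$$

Suppose $f>-1/8$ on the open $\delta$-ball about $x=(t_0,y_0)$. We show that $\theta_2(f;x,\delta)\ge1/32$.

- If $|t_0-t^*|\ge\delta$, use the $t$-axis.
- If $|y_0|\le2\delta$, use the span of the $t$-axis and $e$. For $t\ne t^*$, move $t$. For $t=t^*$ we have $f=|y|/2-|\langle e,y\rangle|$, which falls at rate at least $1/2$ along $e$ or $-e$.
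- Otherwise use the span of $e$ and $y_0$. If $f_1$ is active, it falls at rate at least $1/4$ along $-y_0$. If $f_\pm$ is active, then $|y|\le1$ and $c_\pm(y)>-1/8-10\delta$. Since $c_\pm(\pm e/2)=-1/4$, we have $c_\pm(y-y_0\pm e/2)\le-1/4+2\delta$. This step has length at most $2$, so convexity gives a rate of at least $1/32$.

A correct output thus has $f<0$. It lies in the closed set $H=\{|y|\le1,\ |\langle e,y\rangle|\ge|t-t^*|\}$, outside which $f=f_1$.

Run the algorithm on $f_1$, and put $T'=T+1$. At each query, reveal further coins until the queried $t$ lies outside the current interval. This determines the answer. The expected number of new coins per query is at most $\sum_{l\ge0}2^{-l}=2$. With probability at least $7/8$, at most $16T'$ coins are revealed in all, and then every query has $|t-t^*|\ge5^{-16T'-1}$.

This run is independent of $e$. By Chebyshev's inequality, it meets $H$ with probability at most $1/8+T'5^{32T'+2}/(n-1)$. This quantity must be at least $1/2$. □

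## 3. Constrained Optimization: Exact Penalty Functions

We return to (1.1) under Assumption 1.1. Put

$$\psi=\max\{0,\ g^1,\dots,g^m,\ |h^1|,\dots,|h^\ell|\},\qquad f_c=f+c\psi.$$

Call $g^i$, respectively $h^j$, *active* if $g^i=\psi$, respectively $|h^j|=\psi$, somewhere in $B(x,\delta)$. For $t\in\{-1,1\}^\ell$, let $D_t$ be the convex hull of the sets $\partial_\delta g^i(x)$ and $t_j\partial_\delta h^j(x)$ over the active constraints. Define

$$\Phi(x,\delta)=\min_t\operatorname{dist}\big(0,\operatorname{co}(\partial_\delta f(x)\cup D_t)\big),\qquad\Sigma(x,\delta)=\min_t\operatorname{dist}(0,D_t),$$

where the distance to the empty set is infinite.

At a feasible point, $\Phi(x,0)=0$ is the multiplier rule (1.8) of [P1], in which each equality constraint has a single sign. It was shown there that $0\in\partial f_c(x)$ does not imply this rule. Stationarity of order $2^\ell$ does imply it.

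**Theorem 3.1:** Let $c>0$ and $k'\ge0$, and suppose that $\theta_{2^\ell+k'}(f_c;x,\delta)\le\varepsilon$.

(a) $\Phi(x,\delta)\le\varepsilon$.

(b) Suppose also that $c\,\Sigma(x,\delta)>1+\varepsilon$. Then for every subspace $V$ with $\dim V\le k'$ and every $\varepsilon'>\varepsilon$, there is a feasible $y$ with $|y-x|<\delta$ such that $f(z)\ge f(y)-\varepsilon'|z-y|$ for all feasible $z\in y+V$ near $y$.

*Proof:* (a) Suppose $\Phi=\Phi(x,\delta)>0$. For each $t$, separation gives a unit vector $d_t$ along which $f$, the active $g^i$ and the active $t_jh^j$ all decrease at rate at least $\Phi$ within the ball. Let $V'$ be the span of the $d_t$. It suffices to show that $|\nabla_{V'}f_c|(y)\ge\Phi$ whenever $|y-x|<\delta$.

If $y$ is infeasible, choose $t$ with $t_jh^j(y)=|h^j(y)|$ for all $j$. Short steps along $d_t$ lower both $f$ and $\psi$ at rate at least $\Phi$.

If $y$ is feasible, take any $t$ and a small $\lambda>0$, and put $y'=y+\lambda d_t$. Consider the nonempty compact set

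$$\{z\in y+V'\mid f(z)+\Phi|z-y'|\le f(y'),\ \ \psi(z)+\Phi|z-y'|\le\psi(y')\}.$$

It lies within $\lambda/\Phi$ of $y'$. A minimizer $z$ of $\psi$ on this set is feasible, since otherwise the preceding paragraph would give a better point of the set. Hence

$$f_c(z)=f(z)\le f(y)-\Phi\lambda-\Phi|z-y'|\le f_c(y)-\Phi|z-y|.$$

Here $z\ne y$ because $f(z)<f(y)$, and $z\to y$ as $\lambda\to0$.

(b) Choose the $d_t$ by separating $0$ from $D_t$, and let $V'$ be their span. (If no constraint is active, the ball is feasible and we take $V'=\{0\}$.) At infeasible points of the open ball, the slope of $f_c$ along $V+V'$ is at least $c\Sigma-1$. By hypothesis, some $y$ in the open ball has slope along $V+V'$ smaller than $\min\{\varepsilon',c\Sigma-1\}$. This $y$ is feasible and has the stated property. □

**Algorithm 3.1.**

*Data:* $x_0\in\mathbb R^n$, $c>0$.

*Step 0:* Set $i=1$.

*Step 1:* Obtain $x_i$ by applying Algorithm 2.2 to $f_c$ from $x_{i-1}$, with $L=1+c$, $k=\min\{n,2^\ell\}$, $\delta=\varepsilon=1/i$ and $\gamma=2^{-i}$.

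*Step 2:* If $\psi(x_i)\ge1/i$, double $c$. Increase $i$ and go to Step 1.

**Theorem 3.2:** Suppose that $f$ is bounded below and that $\Sigma(x,0)>0$ for all $x$. Then the following holds with probability one. If $\{x_i\}$ is bounded, $c$ is doubled only finitely often, and every accumulation point $\hat x$ is feasible and satisfies $\Phi(\hat x,0)=0$.

*Proof:* By Theorem 2.2 and the Borel–Cantelli lemma, almost surely $\theta_{2^\ell}(f_c;x_i,1/i)\le1/i$ for all large $i$.

If $(x,\delta)$ is near $(\hat x,0)$, every constraint active for $(x,\delta)$ is active for $(\hat x,0)$. Generalized gradients are upper semicontinuous, so $\Phi$ and $\Sigma$ are lower semicontinuous at $(\hat x,0)$. By boundedness, there is a $\sigma_0>0$ with $\Sigma(x_i,1/i)\ge\sigma_0$ for all large $i$.

For such $i$, once $c>2/\sigma_0$, Theorem 3.1(b) gives $\psi(x_i)<1/i$. Thus the doubling stops. It follows that $\psi(x_i)<1/i$ for all large $i$, so $\hat x$ is feasible. Theorem 3.1(a) and lower semicontinuity give $\Phi(\hat x,0)=0$. □

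No constraint is assumed to be differentiable or semi-smooth. The cost of each stage is nearly linear in $n$, but it is polynomial in the accuracy only for fixed $\ell$.

## 4. Constrained Optimization: A Dimension-Free Algorithm

By Theorem 2.3(b), a bound on $\theta_2$ cannot be attained at a cost independent of $n$. We now show that criticality of every fixed order can. The walk is confined to the span of the gradients found so far. Unless a model exists, it has a definite chance of finding either descent or a gradient which enlarges this span in a useful direction.

Let $v(x)=|(g(x)_+,h(x))|$. For $v(x)<\delta$, define

$$t(x)=f(x)-\sqrt{\delta^2-v(x)^2},\qquad u(x)=r_{t(x)}(x)/\delta.$$

Then $u(x)$ is a multiplier at $x$.

**Algorithm 4.1.**

*Parameters:* $k\ge1$, $\delta>0$, $\varepsilon,\eta\in(0,1]$, $\gamma\in(0,1)$. Put $a=\varepsilon/32$, $\delta'=a\delta/2$ and $\Lambda=(10^5/\varepsilon)^k$.

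*Data:* A feasible point $x_1$.

*Step 0:* Set $i=1$.

*Step 1:* Set $u=u(x_i)$, $W=\{0\}$ and
$$R_i=\lceil7\Lambda/\eta\rceil\,\big\lceil2k/\varepsilon^2+2\log(2i^2/\gamma)\big\rceil.$$

*Step 2:* Draw $x'$ uniformly from $B(x_i,a\delta'/2)$. On the Euclidean space $W\times\mathbb R^k$, run Algorithm 2.1 with $\sigma=\varepsilon$ and
$$\varphi(y,y')=\langle u,F(x'+\delta'y)-F(x')\rangle/\delta'.$$
Let $Z=(y,y')$ be the output, and put $x^+=x'+\delta'y$.

*Step 3:* If $Z\in\Gamma$, set $x_{i+1}=x^+$, increase $i$ and go to Step 1.

*Step 4:* Replace $W$ by the span of $W$ and the rows of $DF(x^+)$. If Step 2 has been executed $R_i$ times for this $i$, return $(x_i,u)$. Otherwise go to Step 2.

By Fubini's theorem, $F$ is almost surely differentiable at almost every point of $x'+W$. Since $Z$ has a density, Step 4 is almost surely well defined. The function $\varphi$ ignores $y'$. These $k$ extra variables allow a subspace of $\mathbb R^n$ to be represented isometrically when only its projection on $W$ is available.

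**Theorem 4.1:** Let Assumption 1.1 hold, and suppose that

$$\Delta=f(x_1)-\inf\{f(x)\mid v(x)<\delta\}$$

is finite. Then Algorithm 4.1 almost surely returns a pair $(x,u)$ with $v(x)<\delta$. With probability at least $1-\gamma$, this pair is $(\delta,\varepsilon,\eta)$-critical of order $k$. The expected number of evaluations of $F$ and $DF$ is

$$\tilde O\Big(C^k\,p\,\Big(1+\frac\Delta{\delta\varepsilon^2}\Big)\varepsilon^{-3k-5}\eta^{-3}\Big),$$

with no dependence on $n$.

*Proof:* (i) *Number of moves.* Suppose that $v(x_i)<\delta$ and that Step 3 accepts $x^+$. Then

$$|x^+-x_i|\le\delta',\qquad\langle u,F(x^+)-F(x_i)\rangle\le-a\delta'/2.$$

With $t=t(x_i)$, inequality (1.2) gives

$$(f(x^+)-t)_+^2+v(x^+)^2\le|\delta u+F(x^+)-F(x_i)|^2\le\delta^2-a\delta\delta'+\delta'^2=\delta^2-\delta'^2.$$

Hence $v(x^+)<\delta$, and

$$t(x^+)-t\le\sqrt{\delta^2-v(x^+)^2-\delta'^2}-\sqrt{\delta^2-v(x^+)^2}\le-\frac{\delta'^2}{2\delta}=-\frac{\varepsilon^2\delta}{8192}.$$

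We have $t(x_1)=f(x_1)-\delta$, and $t(x)\ge f(x_1)-\Delta-\delta$ whenever $v(x)<\delta$. So there are at most $8192\Delta/(\delta\varepsilon^2)$ moves.

(ii) *Cost.* At $x_i$ there are at most $R_i=\tilde O(C^k\varepsilon^{-k-2}\eta^{-1})$ searches, each in dimension at most $k+pR_i$. By (2.1), their total expected cost is

$$\tilde O\big(C^kpR_i^2\,\varepsilon^{-k-1}\eta^{-1}\big).$$

Together with (i), this gives the stated bound.

(iii) *One search at a noncritical point.* Suppose that $(x_i,u)$ is not critical. Fix an isometry $E:\mathbb R^j\to\mathbb R^n$, $j\le k$, for which $(u,J_\delta(x_i)E)$ has no model. Consider one execution of Step 2, conditionally on the past and on $x'$.

Let $\Pi$ be the orthogonal projection on $W$, and let $\Pi^\perp=I-\Pi$. Choose a linear map $E':\mathbb R^j\to\mathbb R^k$ with $|E'z|=|\Pi^\perp Ez|$ for all $z$. Then $z\mapsto(\Pi Ez,E'z)$ is an isometry onto a subspace $V$ of $W\times\mathbb R^k$.

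Let $X$ be the Borel set of points $(y,y')$ for which either $F$ is not differentiable at $x'+\delta'y$, or

$$\|DF(x'+\delta'y)\,\Pi^\perp E\|>\varepsilon.\tag{4.1}$$

We claim that Assumption 2.1 holds for this $V$ and $X$. Suppose it fails at a point $(y,y')$ of norm at most $3/4$. Define

$$G(z)=\frac{F\big(x'+\delta'(y+\rho\,\Pi Ez)\big)}{\delta'\rho},\qquad z\in B^j.$$

This map is $1$-Lipschitz, and all the arguments of $F$ lie in $B(x_i,\delta)$. Failure of the first alternative in Assumption 2.1 gives $\langle u,G(z)-G(0)\rangle>-\varepsilon$ on $B^j$. Failure of the second shows that, outside a fraction less than $\eta$ of $B^j$,

$$DG(z)=A\,\Pi E\quad\text{for some }A\in J_\delta(x_i)\text{ with }\|A\,\Pi E-AE\|\le\varepsilon.$$

Thus $G$ is a model, contrary to the choice of $E$. This proves the claim, and Theorem 2.1 yields

$$\mathbb P(Z\in\Gamma\cup X)\ge\frac\eta{7\Lambda}.\tag{4.2}$$

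(iv) *Growth of the span.* If $Z\in X\setminus\Gamma$, then almost surely (4.1) holds at $x^+$. So the row space of $DF(x^+)$ contains a vector $b$ with $|b|\le1$ and $|E^T\Pi^\perp b|>\varepsilon$. After Step 4, the space $W$ contains the unit vector $\Pi^\perp b/|\Pi^\perp b|$, which is orthogonal to the old $W$.

The squared Frobenius norm of $\Pi^\perp E$ therefore falls by more than $\varepsilon^2$. It starts at $j\le k$, so this can happen at most $k/\varepsilon^2$ times.

(v) *Probability of stopping.* Let $Y$ count the searches at $x_i$ for which $Z\in\Gamma\cup X$. If the algorithm moves before all $R_i$ searches have been made, include the unused ones in $Y$. By (4.2) and successive conditioning,

$$\mathbb Ee^{-Y}\le\Big(1-(1-e^{-1})\frac\eta{7\Lambda}\Big)^{R_i}\le\exp\Big(-\frac{\eta R_i}{14\Lambda}\Big).$$

By (iv), stopping at $x_i$ requires $Y\le k/\varepsilon^2$. By Markov's inequality, its conditional probability is at most

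$$\exp\Big(\frac k{\varepsilon^2}-\frac{\eta R_i}{14\Lambda}\Big)\le\frac\gamma{2i^2}.$$

Summing over $i$ completes the proof. □

Taking $\eta=(\varepsilon/3)^{k+1}$, we obtain both conclusions of Proposition 1.2, with one multiplier, at a cost of $\tilde O\big(p(1+\Delta/\delta)(C/\varepsilon)^{6k+10}\big)$ evaluations. Determinants appear nowhere in the algorithm. Any other condition which follows from the existence of models is attained by the same run.
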